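\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newcommand{\PI}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Uniquely solvable quadratic programs in Hilbert spaces are convex}
\author{Claude}
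\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic programming problem with finitely many quadratic constraints is studied in an arbitrary Hilbert space, without assuming definiteness, compactness or a constraint qualification. It is shown that if the problem has exactly one solution for every linear term of the objective, then the feasible set is convex and the objective is strictly convex on it. In particular, every Chebyshev set defined by finitely many quadratic inequalities is convex, and every uniquely remotal set of this kind is a point. The main result fails for countably many constraints.
\end{abstract}

\section{Introduction}

Many problems of estimation, control and approximation are instances of {\it quadratically constrained quadratic programming} (QCQP). Typically the model fixes the constraints and the quadratic part of the objective, while the observations enter through the linear part. The first requirement of well-posedness is then that each observation determines exactly one solution. This paper characterizes the programs that meet it.

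Let $\HH$ be a real Hilbert space, let $A,B_1,\dots,B_m$ be bounded selfadjoint operators on $\HH$, and let $b_i\in\HH$ and $\beta_i\in\RR$. Put
\[
f(x)=\PI{Ax}{x},\qquad g_i(x)=\PI{B_ix}{x}+2\PI{b_i}{x}-\beta_i,
\]
\[
C=\{x\in\HH:\ g_i(x)\le0,\ i=1,\dots,m\}.
\]

\begin{prob}\label{pb}
Given $a\in\HH$, find
\[
\min\ f(x)-2\PI{a}{x}\quad\text{subject to}\quad x\in C.
\]
\end{prob}

An equality constraint is written as two inequalities, and a linear constraint has $B_i=0$. Complex spaces are covered by using the real part of the inner product.

Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GMM} studied the existence of solutions for all data when there is one indefinite constraint. They showed that the pencil $A+\la B$ must be positive semidefinite on an interval $[\la_-,\la_+]$, with a nontrivial nullspace at both endpoints. These nullspaces then produce spheres of solutions for suitable data. So, with one such constraint, existence for all data excludes uniqueness for all data. Their method is a multiplier rule with a positive semidefinite Lagrangian. For several constraints this rule is available only under additional hypotheses, see e.g.\ \cite{BE,WK}. We ask whether the incompatibility of existence and uniqueness persists without it.

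For $A=I$, unique solvability means that $C$ is a {\it Chebyshev set}: every point of $\HH$ has exactly one nearest point in $C$. Chebyshev sets are convex in finite dimensions, by the Bunt--Motzkin theorem. In a Hilbert space they are convex if they are weakly closed \cite{Klee}, or if the metric projection is continuous \cite{Asplund}; see \cite{BV,FM} for further conditions. There are corresponding results for weakly lower semicontinuous objectives \cite{VHU,RS}. Quadrics need not be weakly closed, and continuity of the solution map is not known in advance, so these results do not answer the question. Nor can it be settled by a theorem on arbitrary closed sets. Bardamov and Skvortsov \cite{BS} recently constructed a nonconvex Chebyshev set in every infinite dimensional real Hilbert space.

\medskip

The main result, Theorem \ref{main}, states that {\it Problem \ref{pb} has exactly one solution for every $a\in\HH$ if and only if $C$ is nonempty and convex, $\PI{Az}{z}>0$ for every nonzero $z\in\overline{\spn}(C-C)$, and the infimum is finite for every $a$.} Nothing is assumed about the operators or the (finite) number of constraints. The cases $A=I$ and $A=-I$ give affirmative answers to the Chebyshev set problem and to the farthest point problem for all feasible sets of QCQP.

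\medskip

Section \ref{s:pencils} collects facts on multiparameter pencils modulo compact and finite rank operators. Section \ref{s:relax} describes the convex relaxation of a uniquely solvable problem. Each solution of the relaxation is joined to the true solution by a segment of relaxed solutions.

Section \ref{s:main} contains the main argument. If the relaxed objective differs from $f$, we find such a segment whose direction lies in the nullspace of a member of the pencil, as happens in \cite{GMM}. We choose it so that the active constraints have maximal rank, and show that it can be prolonged beyond its endpoint, which is absurd. Two auxiliary results based on familiar techniques are proved in the Appendix.

\section{Some results on multiparameter linear pencils}\label{s:pencils}

We write $R(T)$ and $N(T)$ for the range and nullspace of an operator, and $\rightharpoonup$ for weak convergence. Inequalities in $\RR^m$ are coordinatewise, $e_1,\dots,e_m$ is its standard basis, and $g=(g_1,\dots,g_m)$. For $\la\in\RR^m$ set
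\[
B_\la=\sum_i\la_iB_i,\qquad b_\la=\sum_i\la_ib_i,\qquad L_\la=A+B_\la .
\]

Let $\KK\subseteq\RR^{m+2}$ be the set of all limits
\[
k=(k_*,k_0,k_1,\dots,k_m)=\lim_j\big(\|z_j\|^2,\PI{Az_j}{z_j},\PI{B_1z_j}{z_j},\dots,\PI{B_mz_j}{z_j}\big)
\]
with $z_j\rightharpoonup0$. Write
\[
k'=(k_1,\dots,k_m),\qquad k[\la]=k_0+\la\cdot k'=\lim_j\PI{L_\la z_j}{z_j}.
\]
The set $\KK$ is the cone over the joint essential numerical range, see \cite{LP}. It is convex, since two weakly null sequences can be added after thinning one of them so that the cross terms tend to zero. A diagonal argument shows that $\{k\in\KK:k_*=1\}$ is compact. Also, $k_*=0$ only for $k=0$. The interval $[\la_-,\la_+]$ of \cite{GMM} is replaced by the closed convex set
\[
\Omega=\{\la\in\RR^m:\ k[\la]\ge0\ \text{ for every }k\in\KK\}.
\]

\begin{lema}\label{douglas}
Given $\nu\in\Omega$, let $\DD_\nu$ be the subspace of those $\mu\in\RR^m$ for which $R(B_\mu)$ is contained in the sum of $R(L_\nu)$ and a finite dimensional subspace. Then there exists $c>0$ such that
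\[
|\mu\cdot k'|\le c\,|\mu|\,k[\nu]\qquad\text{for every }\mu\in\DD_\nu,\ k\in\KK .
\]
\end{lema}

\begin{proof}
It suffices to consider each vector $\mu$ of a basis of $\DD_\nu$. There is a finite rank orthogonal projection $F$ with $R(B_\mu)\subseteq R(L_\nu)+R(F)$. By Douglas' Lemma \cite{Douglas}, $B_\mu^2\le c^2(L_\nu^2+F)$ for some $c>0$. The square root is operator monotone, so
\[
\pm B_\mu\le|B_\mu|\le c\,(L_\nu^2+F)^{1/2}.
\]
The operator $(L_\nu^2+F)^{1/2}-|L_\nu|$ is compact. So is $|L_\nu|-L_\nu$, because $\nu\in\Omega$ forces the spectral subspace of $L_\nu$ for $(-\infty,-\ep]$ to be finite dimensional for every $\ep>0$. Now evaluate along a weakly null sequence.
\end{proof}

Let $M$ be a closed subspace and let $\Gamma$ be a smooth map from $x_0+M$ to a finite dimensional affine space. A nonempty relatively open subset $X$ of a level set of $\Gamma$ is called a {\it regular level set in $x_0+M$} if the derivative of $\Gamma$ is onto at each point of $X$. Its tangent spaces are closed and have finite codimension in $M$. The next result is a version of Amitsur's lemma on locally linearly dependent operators, see \cite{BrS}. It is proved in the Appendix.

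\begin{lema}\label{generic}
Let $X$ be a regular level set in $x_0+M$. For $j=1,\dots,n$, let $\mathcal L_j$ be a finite dimensional space of linear maps from $\HH$ into a vector space $Y_j$, with no topology on $Y_j$. Then there exists $x\in X$ such that every $T\in\mathcal L_1\cup\dots\cup\mathcal L_n$ with $Tx=0$ has finite rank on $M$.
\end{lema}

Combinations of finite rank have to be set apart. Define
\[
\FF=\{\mu\in\RR^m:\ B_\mu\text{ has finite rank}\},\qquad \GG=\FF^\perp ,
\]
and denote by $\bar\la$ the orthogonal projection of $\la\in\RR^m$ onto $\GG$. For $k\in\KK$ we have $k'\in\GG$. Hence $k[\la]=k[\bar\la]$ and $k_i=\bar e_i\cdot k'$. Given $I\subseteq\{1,\dots,m\}$, let $\sigma_I$ be the convex cone and $\Pi_I$ the subspace generated by $\{\bar e_i:i\in I\}$.

Let $E$ be the finite dimensional subspace spanned by $b_1,\dots,b_m$ and the ranges of the $B_\mu$, $\mu\in\FF$. Let $P$ be the orthogonal projection onto $E^\perp$. Then $PL_\la=PL_{\bar\la}$ and $Pb_\la=0$. For $\mu\in\FF$ the function $\mu\cdot g$ is constant on $x+E^\perp$, so $g$ restricts to a map
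\begin{equation}\label{slice}
g:\ x+E^\perp\longrightarrow g(x)+\GG .
\end{equation}
We say that $x\in\HH$ is {\it regular} if $B_\mu x\notin E$ for every $\mu\notin\FF$. Equivalently, the derivative of \eqref{slice} at $x$ is onto.

The non-regular points are the zeros of a continuous polynomial $\Delta$, namely the Gram determinant of the vectors $PB_\mu x$ with $\mu$ in a basis of $\GG$. Lemma \ref{generic}, applied to $X=\HH$ and the maps $PB_\mu$, shows that $\Delta\ne0$. Thus the regular points form a dense open set.

\begin{lema}\label{realize}
Let $x$ be regular and $k\in\KK$. Then there are regular points $y_j\rightharpoonup x$ such that
\[
g(y_j)=g(x)+k',\qquad f(y_j)\to f(x)+k_0,\qquad \|y_j\|^2\to\|x\|^2+k_* .
\]
\end{lema}

\begin{proof}
Let $z_j\rightharpoonup0$ represent $k$. Replacing $z_j$ by $Pz_j$, assume that $z_j\in E^\perp$. Choose a finite dimensional subspace $U\subseteq E^\perp$ which the derivative of \eqref{slice} at $x$ maps bijectively onto $\GG$. The quadratic maps
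\[
U\to\GG,\qquad u\mapsto g(x+z_j+u)-g(x)-k',
\]
converge coefficientwise to $u\mapsto g(x+u)-g(x)$, which has a nondegenerate zero at $0$. By the implicit function theorem, for large $j$ they have nondegenerate zeros $u_j\to0$. Take $y_j=x+z_j+u_j$.
\end{proof}

\section{The convex relaxation of a uniquely solvable problem}\label{s:relax}

Suppose that $y_0\in C$ and put $\HH_0=\overline{\spn}(C-C)$. The substitution $x=y_0+u$ turns Problem \ref{pb} into a problem of the same form in $\HH_0$, with compressed operators. Its linear term runs over all of $\HH_0$ as $a$ runs over $\HH$. So the second sentence below involves no loss of generality.

\begin{hyp}\label{hyp}
Problem \ref{pb} has exactly one solution for every $a\in\HH$. Moreover, $0\in C$ and $\spn C$ is dense in $\HH$.
\end{hyp}

This hypothesis is in force up to and including Proposition \ref{nocritical}. As in Asplund's approach to Chebyshev sets \cite{Asplund}, consider the conjugate functions
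\[
\varphi(a)=\sup_{y\in C}\big(2\PI ay-f(y)\big),\qquad h(x)=\sup_{a\in\HH}\big(2\PI ax-\varphi(a)\big).
\]
Both are convex and lower semicontinuous, and $h\le f$ on $C$. Since $\varphi$ is finite, it is continuous. Hence for each $a$ there are $r>0$ and $c\in\RR$ with $\varphi\le c$ on the ball of radius $r$ about $a$. This gives
\begin{equation}\label{coercive}
f(y)-2\PI ay\ge2r\|y\|-c\qquad\text{for every }y\in C .
\end{equation}
Put $\dom h=\{h<\infty\}$ and $D=h-f$. We normalize subgradients by
\[
\partial h(x)=\{a:\ h(x)+\varphi(a)=2\PI ax\}.
\]
For $x\in\dom h$, this is the set of $a$ such that $h(v)\ge h(x)+2\PI a{v-x}$ for all $v$.

The following result does not use the quadratic structure. It is proved in the Appendix.

\begin{prop}\label{relax}
For every $x\in\dom h$ there are $y_j\in C$ such that $y_j\rightharpoonup x$ and $f(y_j)\to h(x)$.
\end{prop}

We say that $k\in\KK$ is {\it admissible at $x$} if $g(x)+k'\le0$, and {\it optimal at $x$} if in addition $k_0=D(x)$. Its set of active constraints is
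\[
I(x,k)=\{i:\ g_i(x)+k_i=0\}.
\]

\begin{lema}\label{defect}
\begin{enumerate}[label=\roman*)]
\item At every $x\in\dom h$ there is an optimal $k$.
\item If $x$ is regular and $k$ is admissible at $x$, then $D(x)\le k_0$.
\item If $x\in\dom h$ is regular, then $k_*$ attains a maximum over the optimal $k$.
\end{enumerate}
\end{lema}

\begin{proof}
For {\it i)}, use a subsequence of $z_j=y_j-x$, with $y_j$ as in Proposition \ref{relax}. In {\it ii)}, the points given by Lemma \ref{realize} belong to $C$, and $h$ is weakly lower semicontinuous. So $h(x)\le\lim f(y_j)=f(x)+k_0$. If $k$ is optimal, then $f(y_j)\to h(x)$, and \eqref{coercive} bounds $k_*$. Thus the optimal $k$ form a compact set, which proves {\it iii)}.
\end{proof}

Let $x\in\dom h$ and let $k$ be optimal at $x$. For $\la\in\Omega$ with $\la\ge0$,
\begin{equation}\label{weak}
D(x)-\la\cdot g(x)=k[\la]-\la\cdot\big(g(x)+k'\big)\ge0 .
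\end{equation}
Define the set of {\it multipliers} at $x$ by
\[
\Lambda(x)=\{\la\in\Omega:\ \la\ge0,\ \la\cdot g(x)=D(x)\},
\]
and let $\bar\Lambda(x)$ be its projection onto $\GG$. By \eqref{weak}, for any optimal $k$,
\begin{equation}\label{compl}
\begin{aligned}
\Lambda(x)&=\{\la\in\Omega:\ \la\ge0,\ \supp\la\subseteq I(x,k),\ k[\la]=0\},\\
\bar\Lambda(x)&=\{\nu\in\Omega\cap\sigma_{I(x,k)}:\ k[\nu]=0\}.
\end{aligned}
\end{equation}
In particular, $\bar\Lambda(x)$ is closed and convex.

\begin{prop}\label{mult}
Let $x\in\dom h$. If $\la\in\Lambda(x)$, then $L_\la x+b_\la\in\partial h(x)$. If $x$ is regular, then $\nu\mapsto PL_\nu x$ is an affine bijection from $\bar\Lambda(x)$ onto $P(\partial h(x))$.
\end{prop}

\begin{proof}
By \eqref{weak}, the smooth function $f+\la\cdot g$ is a minorant of the convex function $h$, and they agree at $x$. This gives the first assertion. If $x$ is regular, the map is injective on $\GG$ by definition.

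To see that it is onto, let $a\in\partial h(x)$ and let $k$ be optimal at $x$. For small $u\in E^\perp$ the point $x+u$ is regular. By Lemma \ref{defect},
\begin{equation}\label{local}
F(u):=f(x+u)-f(x)-2\PI au\ge k_0-\tilde k_0
\end{equation}
whenever $\tilde k$ is admissible at $x+u$. Taking $\tilde k=k$, we see that $0$ is a local minimizer of $F$ on $\{u\in E^\perp:g(x+u)=g(x)\}$. The Lagrange multiplier rule gives $\nu\in\GG$ with $PL_\nu x=Pa$.

For $d\in\GG$ there is a smooth curve $u(t)$ in $E^\perp$ with $u(0)=0$ and $g(x+u(t))=g(x)+td$. Along it, $F(u(t))=-t\,\nu\cdot d+o(t)$. We apply \eqref{local} for small $t>0$ in three ways.
\begin{itemize}
\item For $\kappa\in\KK$, take $d=-\kappa'$ and $\tilde k=k+t\kappa$. This gives $\kappa[\nu]\ge0$, so $\nu\in\Omega$.
\item Take $d=k'$ and $\tilde k=(1-t)k$. This gives $k[\nu]\le0$, so $k[\nu]=0$.
\item Take $\tilde k=k$ and any $d\in\GG$ with $d_i\le0$ for $i\in I(x,k)$. This gives $\nu\cdot d\le0$, so $\nu\in\sigma_{I(x,k)}$ by Farkas' lemma.
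\end{itemize}
By \eqref{compl}, $\nu\in\bar\Lambda(x)$.
\end{proof}

Suppose that $\partial h(x)\neq\varnothing$. If $a,a'\in\partial h(x)$, then $\varphi$ is affine on $[a,a']$. Hence the solution of Problem \ref{pb} for $(a+a')/2$ is also a solution for $a$ and for $a'$. By uniqueness, {\it all $a\in\partial h(x)$ have the same solution}. We denote it by $y(x)$. Since $y=y(x)$ satisfies $f(y)=2\PI ay-\varphi(a)\le h(y)\le f(y)$, we have
\begin{equation}\label{star}
D(y(x))=0\qquad\text{and}\qquad\partial h(x)\subseteq\partial h(y(x)).
\end{equation}
If $x\ne y=y(x)$, fix $a\in\partial h(x)$ and write
\begin{equation}\label{line}
z=x-y,\qquad x_\theta=y+\theta z,\qquad \delta(\theta)=f(y)+2\theta\PI az-f(x_\theta),\qquad\theta\in\RR .
\end{equation}
Thus $\delta$ is a polynomial of degree at most two, and $\delta(0)=0$.

\begin{prop}\label{segment}
In this situation there exists $\hat\theta\in[1,\infty)$ such that:
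\begin{enumerate}[label=\roman*)]
\item $D(x_\theta)=\delta(\theta)$ for $0\le\theta\le\hat\theta$, and $D(x_\theta)>\delta(\theta)$ for $\theta>\hat\theta$;
\item if $0<\theta\le\hat\theta$, then $\partial h(x_\theta)=\partial h(x)$, and $k=0$ is not optimal at $x_\theta$;
\item if $0<s\le\hat\theta$ and $\la\in\Lambda(x_s)$, then
\[
\la\cdot g(x_\theta)-\delta(\theta)=(1-\theta/s)^2\,\la\cdot g(y)\le0\qquad\text{for every }\theta\in\RR .
\]
In particular, if $\la\cdot g(y)=0$, then $\la\in\Lambda(x_\theta)$ for all $\theta\in[0,\hat\theta]$.
\end{enumerate}
\end{prop}

\begin{proof}
{\it i)} The set $\{v:a\in\partial h(v)\}$ is where $h$ equals its affine minorant $2\PI a\cdot-\varphi(a)$. It is closed and convex, and it contains $y$ and $x$. It is bounded because $\varphi$ is bounded near $a$. So it meets the ray $\{x_\theta:\theta\ge0\}$ in a compact segment.

{\it ii)} Put $\hat x=x_{\hat\theta}$. Since $a\in\partial h(\hat x)$, we have $y(\hat x)=y$. By \eqref{star}, every subgradient at $\hat x$ is a subgradient at $y$, and hence on all of $[y,\hat x]$. Conversely, $h$ is affine on this segment, so a subgradient at an interior point of it is one at $\hat x$. If $0$ were optimal at $x_\theta$, then $x_\theta\in C$ and $h(x_\theta)=f(x_\theta)$. This would make $x_\theta$ a second solution for $a$.

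{\it iii)} We have $L_\la x_s+b_\la\in\partial h(x_s)=\partial h(x)\subseteq\partial h(y)$. Therefore the affine function $\theta\mapsto f(x_\theta)+\delta(\theta)$ is tangent to $\theta\mapsto(f+\la\cdot g)(x_\theta)$ at $\theta=s$. Their difference is a multiple of $(1-\theta/s)^2$. Setting $\theta=0$ gives the factor.
\end{proof}

\begin{lema}\label{interior}
The convex set $\dom h$ has nonempty interior.
\end{lema}

\begin{proof}
A continuous polynomial vanishing on $\conv C$ vanishes on its closed affine hull, which is $\HH$. Since $\Delta\ne0$, there is a regular $x\in\conv C\subseteq\dom h$. Let $X$ be the set of regular points $v\in x+E^\perp$ with $g(v)=g(x)$. By Lemma \ref{defect}, $X\subseteq\dom h$.

The tangent space of $X$ at $x$ is closed and has finite codimension. As $\spn C$ is dense, there are $y_1,\dots,y_n\in C$ which span $\HH$ together with it. The map
\[
(v,t)\mapsto\tfrac12\Big(v+\sum_it_iy_i\Big),\qquad v\in X,\quad t_i>0,\quad \sum_it_i<1,
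\]
takes values in $\dom h$ and is a submersion when $v=x$.
\end{proof}

\section{Necessary and sufficient conditions for unique solvability}\label{s:main}

We call $(x,k)$ a {\it critical pair} if $x$ is regular, $\partial h(x)\ne\varnothing$, $D(x)\ne0$, and $k$ maximizes $k_*$ among the optimal elements at $x$. Its {\it rank} is $\dim\Pi_{I(x,k)}$. Our aim is to show that no critical pair exists.

Suppose the contrary, and fix a critical pair $(x^\circ,k^\circ)$ of maximal rank. Write $I=I(x^\circ,k^\circ)$ and $\Pi=\Pi_I$. We first select a multiplier in general position.

\begin{lema}\label{choice}
There exist $\nu\in\Omega\cap\sigma_I$ and $\kappa\in\KK$, with $\kappa[\nu]=0$ and $\kappa_0\ne0$, such that the following conditions hold for $w=\kappa'/\kappa_0$:
\begin{enumerate}[label=\roman*)]
\item if $J\subseteq\{1,\dots,m\}$ and $\nu\in\Pi_J$, then $\Pi\subseteq\Pi_J$;
\item if $k\in\KK$ and $k[\nu]=0$, then $k_i=k_0w_i$ whenever $\bar e_i\in\Pi$, and $k_0\ne0$ unless $k=0$.
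\end{enumerate}
\end{lema}

\begin{proof}
Interiors and boundaries are taken in $\Pi$. No nonzero $k\in\KK$ satisfies $k_0\le0$ and $k_i\le0$ for all $i\in I$. Otherwise $k^\circ+tk$ would be admissible at $x^\circ$ for small $t>0$, hence optimal by Lemma \ref{defect}, contradicting the maximality of $k^\circ_*$.

Strictly separate the compact convex set $\{(k_0,(k_i)_{i\in I}):k\in\KK,\ k_*=1\}$ from the nonpositive orthant. After a small perturbation, all coefficients of the separating functional are positive. Dividing by the coefficient of $k_0$ and projecting onto $\GG$, we get a point $\rho\in\inte\sigma_I$ in the open set
\[
\Omega^\circ=\{\omega\in\Pi:\ k[\omega]>0\text{ for every }k\in\KK\setminus\{0\}\}.
\]

By Proposition \ref{mult} there exists $\omega_0\in\bar\Lambda(x^\circ)$. Then $k^\circ[t\omega_0]=(1-t)k^\circ_0$ is negative for $t=2$ or for $t=1/2$. A point $\omega\ne\omega_0$ of $[\omega_0,\rho]$ close to $\omega_0$ lies in $\Omega^\circ\cap\inte\sigma_I$, and $t\omega\notin\Omega$ for the same $t$. Hence
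\[
\Sigma=\partial(\Omega\cap\Pi)\cap\{t\omega:\ t>0,\ \omega\in\Omega^\circ\cap\inte\sigma_I\}
\]
is a nonempty relatively open subset of $\partial(\Omega\cap\Pi)$.

Let $\nu=t\omega\in\Sigma$. Since $\nu\notin\Omega^\circ$, some $\kappa\in\KK\setminus\{0\}$ has $\kappa[\nu]=0$. As $\kappa[\omega]>0$, necessarily $\kappa_0\ne0$. The ray through $\omega$ passes at $\nu$ from $\Omega^\circ$ to the complement of $\Omega$. So every nearby ray also meets $\Sigma$ near $\nu$. Consequently, each proper subspace of $\Pi$ meets $\Sigma$ in a relatively closed, nowhere dense set.

In the boundary of a finite dimensional closed convex set with nonempty interior, the points with a unique supporting hyperplane are dense; this follows from \cite[Thm.~25.5]{Rock}. Choose such a point $\nu\in\Sigma$ outside the finitely many proper subspaces of the form $\Pi\cap\Pi_J$, and take $\kappa$ as above. Then {\it i)} holds.

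If $k\ne0$ and $k[\nu]=0$, the affine functions $k[\cdot]$ and $\kappa[\cdot]$ are nonnegative on $\Omega\cap\Pi$, zero at $\nu$ and positive at $\rho$. So on $\Pi$ one is a positive multiple of the other, which proves {\it ii)}.
\end{proof}

Fix $\nu$, $\kappa$ and $w$ as in Lemma \ref{choice}.

\begin{lema}\label{level}
There exist a regular level set $X$ in a translate of $E^\perp$ and a set $\Lambda\subseteq\RR^m$ such that every $x\in X$ is regular, $D(x)\ne0$ and $\Lambda(x)=\Lambda$. The projection $\bar\Lambda$ contains $\nu$ and has an extreme point.
\end{lema}

\begin{proof}
Let $s=g(x^\circ)+(k^\circ)'$. By Lemma \ref{realize}, $g$ takes the value $s$ at a regular point. The map \eqref{slice} is a submersion there, so for small $\tau>0$ there is a regular $v$ with $g(v)=s-\tau\kappa'$. Let $X$ be the set of regular $x\in v+E^\perp$ with $g(x)=g(v)$.

For $x\in X$ the element $\tau\kappa$ is admissible, with active set $I$. So $D(x)\le\tau\kappa_0$. Choose $\la\ge0$ supported in $I$ with $\bar\la=\nu$. By \eqref{weak},
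\[
D(x)\ge\la\cdot g(x)=-\tau\,\nu\cdot\kappa'=\tau\kappa_0 .
\]
Thus $D=\tau\kappa_0\neq0$ on $X$, the set $\Lambda=\Lambda(x)$ does not depend on $x\in X$, and $\la\in\Lambda$.

A nonempty closed convex subset of $\GG$ containing no line has an extreme point. So suppose that $\nu+\RR\mu\subseteq\bar\Lambda$, with $\mu\in\GG$. For $x,x'\in X$ we have $x-x'\in E^\perp$. By Proposition \ref{mult} and the monotonicity of $\partial h$,
\[
\PI{L_{\nu+t\mu}x-L_\nu x'}{x-x'}\ge0\qquad\text{for every }t\in\RR .
\]
Hence $\PI{B_\mu x}{x-x'}=0$. Exchanging $x$ and $x'$ and adding gives $\PI{B_\mu(x-x')}{x-x'}=0$. So the quadratic form of $B_\mu$ vanishes on a tangent space of $X$, which has finite codimension. Then $B_\mu$ has finite rank, and $\mu\in\FF\cap\GG=\{0\}$.
\end{proof}

Fix an extreme point $\eta$ of $\bar\Lambda$ and set $\N=N(PL_\eta)$. For $x\in X$ we have $\partial h(x)\ne\varnothing$ and $x\ne y(x)$, so the notation \eqref{line} applies. The next proposition is the counterpart of the condition $N(A+\la_\pm B)\ne\{0\}$ of \cite{GMM}. Let
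\[
V_1=R(L_\nu)+E+\sum_{\mu\in\DD_\nu}R(B_\mu).
\]
This subspace need not be closed, and it contains $R(L_\nu)$ with finite codimension.

\begin{prop}\label{kernel}
Assume that $x\in X$ satisfies
\begin{equation}\label{gen1}
B_\mu x\notin V_1\qquad\text{for every }\mu\notin\DD_\nu .
\end{equation}
Then there exists $\la\in\Lambda$ with $\bar\la=\nu$ and $\la\cdot g(y(x))=0$. Moreover, $x-y(x)\in\N$.
\end{prop}

\begin{proof}
Consider $\theta<1$ close to $1$. Then $x_\theta$ is regular, $D(x_\theta)=\delta(\theta)\ne0$ and $\partial h(x_\theta)=\partial h(x)$. So there is a critical pair $(x_\theta,k^\theta)$. By Proposition \ref{mult}, there is $\nu_\theta\in\bar\Lambda(x_\theta)$ with $PL_{\nu_\theta}x_\theta=PL_\nu x$, that is,
\[
PB_{\nu_\theta-\nu}\,x_\theta=(1-\theta)PL_\nu z .
\]
Since $x$ is regular, $\nu_\theta\to\nu$ as $\theta\to1$. The same identity shows that $B_{\nu_\theta-\nu}\,x_\theta\in V_1$.

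The linear maps $\mu\mapsto B_\mu x_\theta+V_1$ on $\RR^m/\DD_\nu$ depend affinely on $\theta$, and take values in a fixed finite dimensional subspace of $\HH/V_1$. By \eqref{gen1} the map is injective for $\theta=1$, and hence for $\theta$ near $1$. Therefore $\nu_\theta-\nu\in\DD_\nu$, and Lemma \ref{douglas} gives
\[
0=k^\theta[\nu_\theta]\ge\big(1-c\,|\nu_\theta-\nu|\big)\,k^\theta[\nu].
\]
Thus $k^\theta[\nu]=0$ for $\theta$ near $1$.

Choose a sequence $\theta_n\uparrow1$ of such values along which $J=I(x_\theta,k^\theta)$ is constant. The cone $\sigma_J$ is closed and contains each $\nu_{\theta_n}$, so $\nu\in\sigma_J$. By Lemma \ref{choice}\,{\it i)} and the maximality of the rank, $\Pi_J=\Pi$. By Lemma \ref{choice}\,{\it ii)}, for $i\in J$ the polynomial $g_i(x_\theta)+\delta(\theta)w_i$ vanishes at every $\theta_n$. So it vanishes identically, and $\theta=0$ gives $g_i(y)=0$ for $i\in J$.

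Fix $s=\theta_n\in(0,1)$. Every $\la\in\Lambda(x_s)$ is supported in $J$, so $\la\cdot g(y)=0$. By Proposition \ref{segment}\,{\it iii)},
\begin{equation}\label{persist}
\Lambda(x_s)\subseteq\Lambda(x_\theta)\qquad\text{for }0<\theta\le1 .
\end{equation}
By \eqref{compl}, $\nu\in\bar\Lambda(x_s)$. This proves the first assertion.

By Proposition \ref{mult}, $PL_\eta x$ is an extreme point of $P(\partial h(x))$, and it equals $PL_\xi x_s$ for some $\xi\in\Lambda(x_s)$. By \eqref{persist}, the affine map $\theta\mapsto PL_\xi x_\theta$ sends $(0,1]$ into $P(\partial h(x))$. Its value at the interior point $s$ is extreme, so the map is constant. Hence $PL_\xi z=0$ and $PL_\xi x=PL_\eta x$. The latter gives $\bar\xi=\eta$, and so $z\in\N$.
\end{proof}

We have no control over the length of the segment in Proposition \ref{segment}. To make its endpoint regular, we make the whole ray regular.

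\begin{prop}\label{ray}
There exist $x\in X$ and $\la\in\Lambda$ such that $\bar\la=\nu$, $\la\cdot g(y(x))=0$, and $x_\theta$ is regular for every $\theta\ne0$.
\end{prop}

\begin{proof}
Let $\FF_1\supseteq\FF$ be the subspace of those $\mu$ for which $B_\mu$ has finite rank on $\N$. Put
\[
V_2=E+\sum_{\mu\in\FF_1}B_\mu(\N),\qquad M=N(L_\eta)\cap E^\perp\cap\bigcap_{\mu\in\FF_1}N(B_\mu).
\]
Then $V_2$ is finite dimensional, and $M$ is a closed subspace of finite codimension in $\N$. Let $P_M$ be the orthogonal projection onto $M$. For $\mu\notin\FF_1$, the operator $B_\mu P_M$ and its adjoint $P_MB_\mu$ have infinite rank.

Apply Lemma \ref{generic} to the maps $B_\mu$ modulo $V_1$, the maps $B_\mu$ modulo $V_2$, and the maps $P_MB_\mu$. We obtain $v\in X$ which satisfies \eqref{gen1} and
\begin{equation}\label{gen2}
B_\mu v\notin V_2\quad\text{for }\mu\notin\FF,\qquad\qquad P_MB_\mu v\ne0\quad\text{for }\mu\notin\FF_1 .
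\end{equation}
Let $y=y(v)$. By Proposition \ref{kernel}, $v-y\in\N$, and there is $\la\in\Lambda$ with $\bar\la=\nu$ and $\la\cdot g(y)=0$.

The map $g$ sends $v+M$ into $g(v)+\FF_1^\perp$, and by \eqref{gen2} this restriction is a submersion at $v$. So a neighbourhood $X_1$ of $v$ in $X\cap(v+M)$ is a regular level set in $v+M$. Take $\xi\in\Lambda$ with $\bar\xi=\eta$. Since $L_\xi=L_\eta=0$ on $M$, the subgradient $L_\xi x+b_\xi$ is the same at all $x\in X_1$. Hence $y(x)=y$ on $X_1$.

By Lemma \ref{generic} again, there is $x\in X_1$ such that
\[
B_\mu x\notin E+\spn\{B_1y,\dots,B_my\}\qquad\text{for every }\mu\notin\FF_1 .
\]
For such $\mu$ and $\theta\ne0$, it follows that $B_\mu x_\theta\notin E$. Finally, let $\mu\in\FF_1\setminus\FF$. Since
\[
x_\theta-v=(1-\theta)(y-v)+\theta(x-v)\in\N,
\]
we have $B_\mu x_\theta\in B_\mu v+V_2$. By \eqref{gen2}, $B_\mu x_\theta\notin E$.
\end{proof}

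\begin{prop}\label{nocritical}
There are no critical pairs.
\end{prop}

\begin{proof}
Otherwise, take $x$ and $\la$ as in Proposition \ref{ray}, and let $J=\supp\la$. By Proposition \ref{segment}\,{\it iii)}, $\la\cdot g(x_\theta)=\delta(\theta)$ for all $\theta$, and $\la\in\Lambda(x_\theta)$ for $0\le\theta\le\hat\theta$.

The endpoint $\hat x=x_{\hat\theta}$ is regular. Let $\hat k$ be optimal at $\hat x$ with $\hat k_*$ maximal, and put $\hat I=I(\hat x,\hat k)$. Then $\hat k\ne0$ by Proposition \ref{segment}\,{\it ii)}, while $\hat k[\nu]=0$ and $J\subseteq\hat I$ by \eqref{compl}. Lemma \ref{choice} gives
\[
\delta(\hat\theta)=\hat k_0\ne0\qquad\text{and}\qquad\Pi\subseteq\Pi_J\subseteq\Pi_{\hat I}.
\]
So $(\hat x,\hat k)$ is a critical pair, and the maximality of the rank forces $\Pi=\Pi_J=\Pi_{\hat I}$.

For $i\in\hat I$ consider the polynomial
\[
p_i(\theta)=g_i(x_\theta)+\delta(\theta)w_i .
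\]
By Lemma \ref{choice}\,{\it ii)}, $\hat k_i=\delta(\hat\theta)w_i$, so $p_i(\hat\theta)=0$. For $i\in J$ the same reasoning applies to an optimal element at any $x_\theta$ with $0\le\theta\le\hat\theta$. Hence $p_i\equiv0$ for $i\in J$.

We claim that $p_j\le0$ on $\RR$ for every $j\in\hat I$. Since $\bar e_j\in\Pi_J$, there are scalars $c_i$ such that
\[
\mu=e_j-\sum_{i\in J}c_ie_i\in\FF .
\]
As $w\in\GG$, we have $\mu\cdot w=0$, and therefore $\mu\cdot g(x_\theta)=p_j(\theta)$. For small $t>0$ the vector $\la+t\mu$ is nonnegative and belongs to $\Omega$. Moreover,
\[
(\la+t\mu)\cdot g(x_\theta)-\delta(\theta)=t\,p_j(\theta).
\]
This vanishes at $\hat\theta$, so $\la+t\mu\in\Lambda(\hat x)$. The claim now follows from Proposition \ref{segment}\,{\it iii)}.

For $\theta$ slightly larger than $\hat\theta$, let $k=\big(\delta(\theta)/\delta(\hat\theta)\big)\hat k\in\KK$. If $j\in\hat I$, then $g_j(x_\theta)+k_j=p_j(\theta)\le0$. If $j\notin\hat I$, then $g_j(x_\theta)+k_j<0$ by continuity. Thus $k$ is admissible at the regular point $x_\theta$, and $D(x_\theta)\le k_0=\delta(\theta)$. This contradicts Proposition \ref{segment}\,{\it i)}.
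\end{proof}

We now drop Hypothesis \ref{hyp} and state the main result.

\begin{thm}\label{main}
Assume that $C\ne\varnothing$, and let $\HH_0=\overline{\spn}(C-C)$. Problem \ref{pb} has exactly one solution for every $a\in\HH$ if and only if the following conditions hold:
\begin{enumerate}[label=\roman*)]
\item $C$ is convex;
\item $\PI{Az}{z}>0$ for every nonzero $z\in\HH_0$;
\item for every $a\in\HH$, the objective is bounded below on $C$.
\end{enumerate}
In this case, $C$ has nonempty interior in its closed affine hull.
\end{thm}

\begin{proof}
Assume that the three conditions hold. By {\it iii)}, $\varphi$ is finite, so \eqref{coercive} holds and minimizing sequences are bounded. The objective is continuous and strictly convex on the closed convex set $C$. Hence it has exactly one minimizer.

Conversely, assume unique solvability. Then {\it iii)} is clear, and after restricting to $\HH_0$ we may assume Hypothesis \ref{hyp}. By Lemma \ref{interior}, $U=\inte(\dom h)$ is nonempty. On $U$ the function $h$ is continuous and has subgradients. By Lemma \ref{defect} and Proposition \ref{nocritical}, $D=0$ at the regular points of $U$. These are dense, so $h=f$ on $U$. In particular, $A\ge0$ and $\partial h(x)=\{Ax\}$ for $x\in U$.

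Suppose that $x\in U$ and $x\ne y(x)$. The polynomial $\delta$ vanishes on an interval, so $\delta\equiv0$. By Proposition \ref{segment}\,{\it i)}, the endpoint $\hat x=x_{\hat\theta}$ lies in $\dom h$ but not in $U$. Thus $\dom h$ has a nonzero outer normal $n$ at $\hat x$. Then $Ax+n\in\partial h(\hat x)$, whereas $\partial h(\hat x)=\{Ax\}$ by Proposition \ref{segment}\,{\it ii)}. This is a contradiction.

So every $x\in U$ is the solution for $a=Ax$. It follows that $U\subseteq C\subseteq\dom h\subseteq\overline U$. Since $C$ is closed, $C=\overline U$ is convex and has nonempty interior. By uniqueness, $A$ is injective on $U$, and hence on the whole space. Together with $A\ge0$, this gives {\it ii)}.
\end{proof}

\begin{cor}\label{cheb}
Let $C$ be a nonempty subset of a Hilbert space $\HH$ defined by finitely many quadratic inequalities and equations.
\begin{enumerate}[label=\roman*)]
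\item Every point of $\HH$ has exactly one nearest point in $C$ if and only if $C$ is convex.
\item Every point of $\HH$ has exactly one farthest point in $C$ if and only if $C$ is a single point.
\end{enumerate}
\end{cor}

\begin{proof}
Apply Theorem \ref{main} with $A=I$ and with $A=-I$. In the second case, condition {\it ii)} means that $\HH_0=\{0\}$.
\end{proof}

\begin{cor}\label{equal}
Assume that all the constraints are equalities and that $C\ne\varnothing$. Problem \ref{pb} has exactly one solution for every $a\in\HH$ if and only if $C$ is a closed affine subspace and there exists $\alpha>0$ such that $\PI{Az}z\ge\alpha\|z\|^2$ for every $z\in\HH_0$.
\end{cor}

\begin{proof}
Sufficiency is clear. Conversely, by Theorem \ref{main} the constraint polynomials vanish on a nonempty open subset of the closed affine hull of $C$. So they vanish on all of it. The compression of $A$ to $\HH_0$ is positive and injective. It is also onto, because the stationarity equation is solvable for every $a$. Hence it is invertible.
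\end{proof}

\subsection{Final remarks}

\begin{enumerate}[wide,labelindent=0pt]
\item The number of constraints must be finite. Every open subset of $\ell^2$ is a countable union of open balls. So the nonconvex Chebyshev set of \cite[Thm.~1.1]{BS} is defined by countably many constraints $r_i^2-\|x-c_i\|^2\le0$, and the conclusion of Theorem \ref{main} fails for it with $A=I$.

\item Neither existence nor uniqueness alone implies convexity. Let $C$ be the unit sphere of $\ell^2$. If $A=I$, there is a solution for every $a$. If $A$ is compact, positive and injective, the objective is strictly convex and has the same infimum on the sphere as on the ball. So there is at most one solution for every $a$, and there is none for $a=0$. By Theorem \ref{main}, every program with a nonconvex feasible set, or an objective that is not convex on it, loses existence or uniqueness for some $a$.

\item Inequality \eqref{weak} uses that $C$ is an intersection of quadratic regions. We do not know whether Theorem \ref{main} holds for finite unions of such intersections, or for finitely many polynomial constraints of higher degree.
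\end{enumerate}

\section{Appendix: Proofs of Lemma \ref{generic} and Proposition \ref{relax}}

The first proof is the usual maximal rank argument, carried out on a level set.

\begin{proof}[Proof of Lemma \ref{generic}]
Regard $\mathcal L=\mathcal L_1\oplus\dots\oplus\mathcal L_n$ as a space of maps into $Y=Y_1\oplus\dots\oplus Y_n$. Choose $x\in X$ maximizing $\dim\mathcal Lx$, and let $T_1x,\dots,T_sx$ be a basis of $\mathcal Lx$.

Suppose that $T\in\mathcal L$ and $Tx=0$, and let $u$ be tangent to $X$ at $x$. By the implicit function theorem there is a smooth curve $x(t)$ in $X$, contained in a finite dimensional subspace, with $x(0)=x$ and $x'(0)=u$. All the spaces $\mathcal Lx(t)$ lie in one finite dimensional subspace of $Y$. For small $t$ the vectors $T_ix(t)$ remain independent. By maximality,
\[
Tx(t)=\sum_ic_i(t)T_ix(t),
\]
with $c_i$ smooth and $c_i(0)=0$. Differentiating at $0$ gives $Tu\in\mathcal Lx$. The tangent space has finite codimension in $M$, so $T$ has finite rank on $M$.
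\end{proof}

The second proof obtains convergence of minimizing sequences from generic differentiability, a method going back to Asplund \cite{Asplund68} and to Ekeland and Lebourg \cite{EL}. It uses two facts about a continuous convex function $\psi$ on $\HH$.

First, $\psi$ is Fr\'echet differentiable on a dense set \cite{Asplund68}. Second, suppose that $\psi$ has Fr\'echet gradient $2\zeta$ at $v$, and that $2\PI\cdot{\zeta_j}-c_j$ are affine minorants of $\psi$ whose values at $v$ tend to $\psi(v)$. Then $\zeta_j\to\zeta$ in norm. This is \v{S}mul'jan's criterion. It follows from the estimate $2t\|\zeta_j-\zeta\|\le\ep_j+o(t)$, where $\ep_j$ is the gap at $v$.

\begin{proof}[Proof of Proposition \ref{relax}]
Fix $\ep>0$ and a finite dimensional subspace $S$, with orthogonal projection $\pi$. Define
\[
\psi(v)=\min_{e\in S}\big(\varphi(v+e)-2\PI ex+\ep\|e\|^2\big).
\]
This function is convex and satisfies $2\PI vx-h(x)\le\psi(v)\le\varphi(v)$, so it is continuous. Choose a point $v$ of Fr\'echet differentiability with $\|v\|\le\ep$. Let $e$ attain the minimum, and put $a=v+e$.

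Let $\mathcal M\subseteq S$ be the set of limits of $\pi y_j$, where $(y_j)$ is a minimizing sequence of Problem \ref{pb} for $a$. By \eqref{coercive} and a diagonal argument, $\mathcal M$ is nonempty and compact. We claim that
\[
\pi x-\ep e\in\conv\mathcal M .
\]
Given $d\in S$, choose $y_j\in C$ with $\varphi(a+d/j)\le2\PI{a+d/j}{y_j}-f(y_j)+j^{-2}$. By \eqref{coercive} and the continuity of $\varphi$, this sequence is bounded and minimizing for $a$. The minimality of $e$ gives
\[
2\PI d{x-\ep e}-\frac{\ep\|d\|^2}j\le j\big(\varphi(a+d/j)-\varphi(a)\big)\le2\PI d{y_j}+\frac1j .
\]
So $\PI d{\pi x-\ep e}\le\max_{u\in\mathcal M}\PI du$ for every $d\in S$, which proves the claim.

Thus there are finitely many minimizing sequences $(y_{ij})_j$ for $a$, with $\pi y_{ij}$ convergent, and weights $\alpha_i>0$ of sum one, such that $\zeta_j=\sum_i\alpha_iy_{ij}$ satisfies $\pi(\zeta_j-x)\to-\ep e$. Bounding $\varphi$ from below by the weighted average of the affine functions $2\PI\cdot{y_{ij}}-f(y_{ij})$, and minimizing over $S$, we get
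\begin{equation}\label{minorant}
\psi(u)\ge2\PI u{\zeta_j}-\sum_i\alpha_if(y_{ij})-\frac{\|\pi(\zeta_j-x)\|^2}\ep\qquad\text{for every }u\in\HH .
\end{equation}
At $u=v$ the right side tends to $\varphi(a)-2\PI ex+\ep\|e\|^2=\psi(v)$. Hence $2\zeta_j$ converges in norm to the gradient of $\psi$ at $v$.

The same holds if a single sequence $(y_{ij})_j$ is replaced by a subsequence $(y_{i,n(j)})_j$. Subtracting, $y_{i,n(j)}-y_{ij}\to0$ for every increasing $n(j)$. So each $(y_{ij})_j$ is a Cauchy sequence. Its limit solves Problem \ref{pb} for $a$, and by uniqueness all these limits are the same point $y\in C$.

Passing to the limit in \eqref{minorant} at $u=v$, where equality holds, and using $\psi(v)\ge2\PI vx-h(x)$, we obtain
\begin{equation}\label{approx}
f(y)+\frac{\|\pi(y-x)\|^2}\ep\le h(x)+2\ep\|y-x\| .
\end{equation}
Now choose $y_j\in C$ recursively, satisfying \eqref{approx} with $\ep=1/j$ and $S=S_j=\spn\{x,y_1,\dots,y_{j-1}\}$. By \eqref{coercive} with $a=0$, the sequence $(y_j)$ is bounded. Hence $\limsup f(y_j)\le h(x)$, and the projection of $y_j-x$ onto $S_j$ tends to zero. The spaces $S_j$ increase, and their union contains every $y_j-x$. So $y_j\rightharpoonup x$. Finally, $\liminf f(y_j)\ge\liminf h(y_j)\ge h(x)$.
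\end{proof}

\end{document}
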